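# The Price of Accidental Exposure: Lower Bounds for Standard Weighting Estimators under Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under arbitrary neighborhood interference, the Conflict Graph Design of Kandiros, Pipis, Daskalakis and Harshaw attains variance $O(\lambda(\mathcal H)/n)$, where $\lambda(\mathcal H)$ is the largest eigenvalue of the conflict graph. It relies on a modified Horvitz–Thompson estimator that ignores units exposed by accident. We show that no choice of design guarantees this rate for the usual estimators. For outcomes with bounded second moments and any growing $\lambda\le n^{1/4}$, we construct networks with $\lambda(\mathcal H)\le\lambda$ on which the Horvitz–Thompson, Hájek and difference-in-means estimators have worst-case mean squared error $\Omega(\lambda^{\gamma}/(n\log\lambda))$ under every design. Here $\gamma=4/3$ for the direct effect, $3/2$ for the global effect, and $2$ for a spill-over effect. The bound holds whenever exposed units receive nonnegative weights whose order is fixed before randomization.

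For the standard Horvitz–Thompson estimator and large $\lambda=o(n)$, we also determine the order of the best variance that can be guaranteed on all networks with $\lambda(\mathcal H)\le\lambda$. It is $\Theta(1)$ for the global effect when $\lambda\ge(n\log n)^{2/3}$, and $\Theta\big(\sqrt{\lambda/(n\log(n/\lambda))}\big)$ for the direct effect when $\lambda\ge(n\log n)^{3/5}$.

## 1 Introduction

In a network experiment, the outcome of a unit may depend on how its neighbors are treated. The outcome bears on a given causal effect only when the unit's whole neighborhood shows a prescribed pattern of treatments, called an exposure. The usual analysis weights each exposed unit by the inverse of its exposure probability (Aronow and Samii, 2017). Much of the work on experimental design takes this Horvitz–Thompson estimator, or its Hájek normalization, as given and looks for a randomization that makes it precise.

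Kandiros, Pipis, Daskalakis and Harshaw (2024), henceforth KPDH, change both the design and the estimator. Their Conflict Graph Design selects units to be exposed, and their modified estimator uses only the selected units. The variance is $O(\lambda(\mathcal H)/n)$ for every network and contrastive effect, with no dependence on the maximum degree. The cost is that correctly exposed units are discarded if the design did not select them. KPDH show that keeping these units can ruin the rate under their design. That leaves open whether the fault lies with the design or with the estimator:

> *Can a design tailored to the network always bring the standard estimators to the $\lambda(\mathcal H)/n$ rate?*

We show that it cannot. Call an estimator *ranked* if it gives exposed units nonnegative weights whose order is fixed before randomization. The class contains the Horvitz–Thompson, Hájek and difference-in-means estimators, with any fixed trimming, clipping or shrinkage of their weights. Formal statements appear in Section 3.

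**Main Result (Informal).** *For each row of Table 1 and any growing $\lambda\le n^{1/4}$, there are networks with $\lambda(\mathcal H)\le\lambda$ on which every design and every ranked estimator satisfy*
$$\sup_y\ \mathrm E\big[(\hat\tau-\tau)^2\big]\ \gtrsim\ \frac{\lambda^{\gamma}}{n\log\lambda}.$$

| Effect | Outcomes | $\gamma$ |
|---|---|---|
| Direct | bounded second moment ($q=2$) | $4/3$ |
| Global | bounded second moment ($q=2$) | $3/2$ |
| Global | bounded ($q=\infty$) | $4/3$ |
| Spill-over, suitable seeds | bounded second moment ($q=2$) | $2$ |
| Spill-over, suitable seeds | bounded ($q=\infty$) | $3/2$ |

*Table 1. Exponents of the lower bounds. The modified estimator of KPDH achieves exponent 1 in every row.*

The proof sets two requirements against each other. First, in our networks only a few ordinary units can be exposed unless the other arm of the experiment is starved, so these units need large weights. Second, the networks contain hubs, which must sometimes be exposed and which then expose a whole block of ordinary units. A ranked estimator cannot lower the weights of that block on just those occasions. The hubs are too few to change the order of $\lambda(\mathcal H)$.

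### 1.1 Application of Main Result

For the standard Horvitz–Thompson estimator the restriction $\lambda\le n^{1/4}$ can be relaxed to $\lambda=o(n)$, and we obtain matching upper bounds when $\lambda$ is large. The variances below are worst-case over outcomes with bounded second moments.

**Global Average Treatment Effect.** There are networks on which KPDH achieve variance $\widetilde O(n^{-1/3})$, while the variance of the standard estimator stays bounded away from zero under every design. In particular, no refinement of cluster randomization makes it consistent in mean square. KPDH (Appendix A.5) obtained a separation of this size, up to logarithms, for one design, the 1-hop-max design of Ugander and Yin (2023).

**Direct Treatment Effect.** For $(n\log n)^{3/5}\le\lambda=o(n)$, the best variance that can be guaranteed for the standard estimator has order exactly $\sqrt{\lambda/(n\log(n/\lambda))}$. This is roughly the square root of the rate of the modified estimator. We also give a design with variance $O(\lambda^{3/2}/n)$ on every network with $\lambda(\mathcal H)\le\lambda$.

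**Spill-over Effects.** There are networks and seed sets for which KPDH achieve variance $\widetilde O(n^{-1/2})$, while the standard estimator has variance $\Omega(1)$ under every design. In our global and spill-over examples the lower bound is $\Omega(d_{\max}(\mathcal H)/n)$, so the dependence on the maximum degree returns.

### 1.2 Related Work

The closest work is KPDH. Their Section 4.3 analyzes the standard estimator of the direct effect under the Conflict Graph Design. They show that it can be very slow, and that it attains the $\lambda(\mathcal H)/n$ rate when $d_{\max}(\mathcal H)=\Theta(\lambda(\mathcal H))$. We take from their example the idea that one hub can expose many units by accident. Our upper bounds use their eigenvector ordering.

Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) prove minimax lower bounds over all designs and all estimators, or all unbiased estimators. Those bounds apply to the procedure of KPDH, so they cannot exceed the order $\lambda(\mathcal H)/n$. Karwa and Airoldi (2026) also give a fixed saturation design under which the Horvitz–Thompson estimator is not rate optimal, and show that it is rate optimal with cluster randomization on restricted-growth graphs. Karwa and Airoldi (2023) study its admissibility. To our knowledge, no earlier result separates this estimator from the $\lambda(\mathcal H)/n$ rate under all designs.

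Designs built around standard estimators include cluster randomization (Ugander et al., 2013; Eckles, Karrer and Ugander, 2017; Ugander and Yin, 2023) and independent-set designs (Karwa and Airoldi, 2018). Our results limit what this approach can achieve on general networks. The random graphs we use are dispersers, and their existence follows from the usual union bound (see Radhakrishnan and Ta-Shma, 2000).

## 2 Design-Based Inference Framework

### 2.1 Interference and Causal Estimands

Let $G$ be a network on the units $[n]$, and let $\widetilde N(i)$ consist of $i$ and its neighbors. A *design* is a distribution for the assignment $Z\in\{0,1\}^n$. Unit $i$ has outcome $Y_i=y_i(Z)$, where the fixed function $y_i$ depends only on the coordinates in $\widetilde N(i)$.

A contrastive effect specifies two treatment patterns $e_1,e_0$ on each $\widetilde N(i)$, and equals
$$\tau=\frac1n\sum_{i=1}^n\big\{y_i(e_1)-y_i(e_0)\big\}.$$
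In our three examples $e_0$ treats nobody. The pattern $e_1$ treats:

- all of $\widetilde N(i)$, for the **global effect**;
- only $i$, for the **direct effect**;
- exactly a given nonempty set of neighbors of $i$, called its seeds, for a **spill-over effect**.

Let $X_{ik}$ indicate that $i$ receives $e_k$, and put $p_{ik}=\mathrm E X_{ik}$.

The *conflict graph* $\mathcal H$ joins $i$ and $j$ when a pattern of $i$ and a pattern of $j$ disagree at a common unit. It has a loop at every vertex, and $\lambda(\mathcal H)$ is the largest eigenvalue of its adjacency matrix. For the direct effect, $\mathcal H$ is $G$ with loops. For the global effect, $i$ and $j$ conflict exactly when $\widetilde N(i)\cap\widetilde N(j)\neq\emptyset$.

We use two classes of outcomes:
$$\mathcal Y_2=\Big\{y:\ \tfrac1n\textstyle\sum_i y_i(e_k)^2\le1\text{ for }k=0,1\Big\},\qquad \mathcal Y_\infty=\big\{y:\ |y_i(e_k)|\le1\text{ for all }i,k\big\}.$$
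By Theorem 4.1 of KPDH, their unbiased estimator has variance $O(\lambda(\mathcal H)/n)$ uniformly over $\mathcal Y_2\supseteq\mathcal Y_\infty$. We use this only as a benchmark.

### 2.2 Ranked Estimators

A *weighting estimator* has the form
$$\hat\tau=\frac1n\sum_{i=1}^nY_i\,(W_{i1}-W_{i0}),$$
where $W_{ik}\ge0$, and $W_{ik}=0$ unless $X_{ik}=1$. The weights may depend on $Z$ and on auxiliary randomness, but not on the outcomes.

**Definition 1.** A weighting estimator is *ranked* if there are nonrandom scores $\sigma_{ik}$ such that, almost surely,
$$X_{ik}=X_{jk}=1\ \text{ and }\ \sigma_{ik}\le\sigma_{jk}\quad\Longrightarrow\quad W_{ik}\le W_{jk}.$$

The scores may depend on the network and on the design. Any weights $W_{ik}=\kappa_k\theta_{ik}X_{ik}$, with fixed $\theta_{ik}\ge0$ and a random normalizer $\kappa_k\ge0$, are ranked. This covers the estimators named in the introduction. In particular, the standard Horvitz–Thompson estimator $\hat\tau_{\rm HT}$ has $W_{ik}=X_{ik}/p_{ik}$.

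The modified estimator of KPDH is in general not ranked, because either of two exposed units may be the one it discards. Regression-adjusted and post-stratified estimators also need not be ranked.

### 2.3 Precision and Asymptotics

A *procedure* is a design together with an estimator. It is *$V$-accurate* on $\mathcal Y_q$ if
$$\Pr\big((\hat\tau-\tau)^2>V/n\big)\le\tfrac1{100}\qquad\text{for all }y\in\mathcal Y_q .$$
For the standard estimator and each type of effect, define
$$\mathcal R_q(n,\lambda)=\sup_{G:\ \lambda(\mathcal H)\le\lambda}\ \ \inf_{\text{designs}}\ \ \sup_{y\in\mathcal Y_q}\ \mathrm{Var}(\hat\tau_{\rm HT}).$$
The infimum is over designs with all $p_{ik}>0$. For spill-over effects the outer supremum also ranges over seed sets.

The theorems concern a sequence $\lambda=\lambda_n$ with $\lambda\to\infty$ and $\lambda=o(n)$, and hold for all large $n$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and logarithms are natural.

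## 3 Limits of Standard Estimators

Our first theorem shows that the error is large with constant probability, so it is not caused by rare extreme estimates.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Fix a row of Table 1 and suppose $\lambda\le n^{1/4}$. Then there is a network on $n$ units (with seed sets, in the spill-over case) such that $\lambda(\mathcal H)\le\lambda$ and, for every design and every ranked estimator,*
$$\sup_{y\in\mathcal Y_q}\ \Pr\Big((\hat\tau-\tau)^2>\frac{c\,\lambda^\gamma}{n\log\lambda}\Big)>\frac1{100}.$$

The next two theorems concern the variance of the standard estimator and do not require $\lambda\le n^{1/4}$.

**Theorem 3.2.** *For each global or spill-over row of Table 1,*
$$\min\Big\{1,\ \frac{\lambda^\gamma}{n\log\lambda}\Big\}\ \lesssim\ \mathcal R_q(n,\lambda)\ \le\ 4 .$$
*In particular, $\mathcal R_q(n,\lambda)\asymp1$ when $\lambda\ge(n\log n)^{1/\gamma}$.*

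**Theorem 3.3.** *For the direct effect, put $\psi=\sqrt{\lambda/(n\log(n/\lambda))}$. Then*
$$\min\Big\{\psi,\ \frac{\lambda^{4/3}}{n\log\lambda}\Big\}\ \lesssim\ \mathcal R_2(n,\lambda)\ \lesssim\ \min\Big\{\psi,\ \frac{\lambda^{3/2}}{n}\Big\}.$$
*Moreover, $\mathcal R_2(n,\lambda)\asymp\psi$ when $\lambda\ge(n\log n)^{3/5}$.*

Section 4 proves the lower bounds and Section 5 the upper bounds. Some proofs are deferred to the appendix.

## 4 Analysis of Ranked Estimators

### 4.1 Hubs Limit the Weights

Write $W_k(T)=\sum_{i\in T}W_{ik}$. To treat both outcome classes together, let $\phi(x)=x$ if $q=2$ and $\phi(x)=n$ if $q=\infty$. An accurate procedure must give fixed groups of units roughly their proper total weight.

**Lemma 4.1.** *Suppose a procedure with a weighting estimator is $V$-accurate on $\mathcal Y_q$. Fix $k$, and let $T_1,\dots,T_r$ be disjoint nonrandom sets with at most $P$ units in total. With probability at least $0.94$,*
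$$\sum_{j=1}^r\big(W_k(T_j)-|T_j|\big)^2\le4V\phi(P).$$

*Proof.* Put $x_j=W_k(T_j)-|T_j|$ and $\eta=\sqrt{n/\phi(P)}$. For signs $\varepsilon_j\in\{\pm1\}$, set $y_i(e_k)=\eta\varepsilon_j$ on $T_j$ and set all other outcomes to zero. Then $y\in\mathcal Y_q$ and $n|\hat\tau-\tau|=\eta|S|$, where $S=\sum_j\varepsilon_jx_j$. Hence $\Pr(S^2>V\phi(P))\le1/100$ for every choice of signs.

Now draw the signs uniformly and independently of the experiment. Given $x$, we have $\mathrm ES^2=\|x\|^2$ and $\mathrm ES^4\le3\|x\|^4$. By the Paley–Zygmund inequality, $S^2\ge\|x\|^2/4$ with conditional probability at least $3/16$. Thus $\Pr(\|x\|^2>4V\phi(P))\le16/300<0.06$. ∎

**Definition 2.** A *hub system for $e_k$* consists of disjoint blocks $J_1,\dots,J_M$ of $m$ *members* each, and disjoint sets $K_1,\dots,K_M$ of $g$ *hubs* each. Whenever a unit of $K_b$ receives $e_k$, every unit of $J_b$ must receive $e_k$. We allow $K_b=J_b$.

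Put $P=Mm$ and $Q=Mg$, and assume $4$ divides $P$. Given a ranked estimator, let $J^+$ be the $P/4$ members with the largest scores $\sigma_{ik}$, with ties broken in a fixed way. Let $J^-$ be the other members. Both sets are nonrandom.

**Lemma 4.2 (Weight Cap).** *Suppose a ranked procedure is $V$-accurate on $\mathcal Y_q$, and $gQ\le V\phi(Q)\le Q^2/800$. With probability at least $0.82$,*
$$\max_{i\in J^-}W_{ik}\ \le\ 8+672\,\frac{V\sqrt{\phi(P)\phi(Q)}}{mQ}.$$

For $q=2$, the hypothesis reads $g\le V\le Q/800$ and the cap is $8+672V/\sqrt{mg}$. For $q=\infty$, the cap is $8+672Vn/(Pg)$.

*Proof.* Call a block *rich* if at least $m/8$ of its members lie in $J^+$. If $M'$ blocks are rich, then $Mm/4\le M'm+(M-M')m/8$, so $M'\ge M/7$.

Apply Lemma 4.1 three times: to the single set of all hubs of rich blocks, to the sets $K_b$, and to the sets $J_b$. With probability at least $0.82$, all of the following hold:
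$$\sum_{b\text{ rich}}W_k(K_b)\ \ge\ \frac Q7-2\sqrt{V\phi(Q)}\ \ge\ \frac Q{14},\tag{1}$$
$$\Big(\sum_bW_k(K_b)^2\Big)^{1/2}\le2\sqrt{V\phi(Q)}+\sqrt{gQ}\le3\sqrt{V\phi(Q)},\tag{2}$$
$$\Big(\sum_b\big(W_k(J_b)-m\big)^2\Big)^{1/2}\le2\sqrt{V\phi(P)}.\tag{3}$$
Let $h$ be the number of rich blocks with $W_k(K_b)>0$. By (1), (2) and Cauchy–Schwarz,
$$\sqrt h\ \ge\ \frac{Q}{42\sqrt{V\phi(Q)}}.$$
Each of these $h$ blocks has an exposed hub, so all its members are exposed.

Suppose some $i\in J^-$ has weight $w>8$. Then $i$ is exposed, and the ranking gives every exposed member of $J^+$ weight at least $w$. Each of the $h$ blocks therefore has $W_k(J_b)-m\ge m(w-8)/8$. By (3),
$$\sqrt h\cdot\frac{m(w-8)}8\le2\sqrt{V\phi(P)}.$$
Substituting the lower bound on $\sqrt h$ proves the lemma. ∎

### 4.2 Global and Spill-over Effects

We now build networks in which weights below the cap cannot represent both arms.

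A *linked network* has $N=Bm$ members, divided into $B$ blocks of size $m$. It also has $N$ further units called *links*, and $g\le m$ hubs per block. Each link has two ends. Each end independently chooses a uniform block and then draws $s$ members of that block uniformly with replacement. A link is joined to the members drawn by its ends. The hubs of a block are joined to each other, to its members, and to every link with an end in that block. There are at most $3N$ units in all.

**Lemma 4.3.** *Suppose $N\ge2$, and the integer $a$ satisfies $16N\log N/s^2\le a\le m/s$. Some linked network has the following properties.*

1. *Each member is adjacent to at least $1$ and at most $4s$ links, and each block contains at most $4m$ ends.*
2. *For any two sets of $a$ members, some link has a neighbor in both.*

The proof is in Appendix A. Fix such a network. For spill-over effects we take $B=1$ and choose the seeds as follows. The seeds of a member or hub are all its adjacent links, and the seed of a link is one adjacent member. Two facts then hold for both the global and the spill-over effect.

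**Forcing.** The blocks and their hubs form a hub system for $e_1$ and for $e_0$. Indeed, each pattern of a member is a restriction of the corresponding pattern of any hub of its block.

**Scarcity.** Under every assignment, there is a $k$ such that fewer than $a$ members receive $e_k$. Otherwise, by property 2, some link would be both treated and untreated.

Next we bound the eigenvalue. The rows and columns of $\mathcal H$ indexed by hubs contain at most $6gBN$ ones, so they contribute operator norm at most $\sqrt{6gBN}$. We bound the remaining submatrix by its largest row sum.

After deleting the hubs, $G$ has maximum degree at most $4s$. A non-hub therefore conflicts with at most $(4s+1)^2\le25s^2$ non-hubs through a common non-hub. For the spill-over effect there are no other conflicts between non-hubs, because hubs are never seeds. For the global effect, a non-hub is adjacent to the hubs of at most two blocks, and the hubs of one block have at most $5m$ non-hub neighbors. Hence
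$$\lambda(\mathcal H)\le25s^2+\sqrt{6gBN}+\begin{cases}10m&\text{(global)},\\0&\text{(spill-over)}.\end{cases}\tag{4}$$

Given $\lambda$, let $s=2\lceil\sqrt\lambda/2\rceil$ and $N=s^2\lfloor a/(64\log s)\rfloor$, with the remaining parameters as follows.

| Effect | $q$ | $a$ | $m$ | $g$ |
|---|---|---|---|---|
| Global | $2$ | $s$ | $s^2$ | $1$ |
| Global | $\infty$ | $\lceil s^{2/3}\rceil$ | $s^2$ | $a$ |
| Spill-over | $2$ | $s^2$ | $N$ | $\lceil\log s\rceil$ |
| Spill-over | $\infty$ | $s$ | $N$ | $a$ |

For large $\lambda$, every row has $N\le s^4$ and $as\le m$, so Lemma 4.3 applies. Every row has $gBN=gN^2/m\lesssim s^4$, so (4) gives $\lambda(\mathcal H)\lesssim\lambda$. Also, $4$ divides $N$, and
$$N\asymp\frac{\lambda^\gamma}{\log\lambda},\qquad g\le a=o(N).\tag{5}$$
Finally,
$$\begin{aligned}q=2:&\quad a\lesssim\sqrt{mg}\ \text{ and }\ Nm/g=o(\lambda^4),\\ q=\infty:&\quad a=g\ \text{ and }\ N(m/g)^2=o(\lambda^4).\end{aligned}\tag{6}$$

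**Definition 3.** Fix $\lambda$, $q$ and the effect. Consider networks on $n\ge\lambda^4$ units in which at least $n/3$ units lie in disjoint copies of a network $\Gamma$, with no edges leaving any copy. We call $\Gamma$ *$V$-hard* if no ranked procedure is $V$-accurate on $\mathcal Y_q$ for any such network.

**Proposition 4.4.** *For a small absolute constant $c>0$ and all large $\lambda$, each of the four linked networks is $cN$-hard.*

*Proof.* Suppose a ranked procedure is $V$-accurate with $V=cN$, on a network as in Definition 3 with $L$ copies. Together the copies form a hub system with $P=LN\ge n/9$ and $Q=Pg/m$. By (5), (6) and $n\ge\lambda^4$, the hypothesis of Lemma 4.2 holds.

By (6), the cap $\omega$ of that lemma is at most $8+O(V/a)$. So for small $c$ and large $\lambda$,
$$a\omega\le N/4.$$
Let $J^*$ be the set of members that belong to $J^-$ for both $k=0$ and $k=1$. This set is nonrandom and has at least $P/2$ elements. Let $J^*_\ell$ be its part in copy $\ell$.

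For each $k$, apply Lemma 4.2, and apply Lemma 4.1 to the sets $J^*_\ell$. With probability at least $0.52$, all weights on $J^*$ are at most $\omega$, and
$$\sum_{k=0}^1\sum_{\ell=1}^L\big(W_k(J^*_\ell)-|J^*_\ell|\big)^2\le8Vn\le72\,cLN^2.\tag{7}$$
On this event, scarcity gives each copy an arm $k$ with $W_k(J^*_\ell)\le a\omega\le N/4$. The average of $|J^*_\ell|$ is at least $N/2$. By convexity, the left side of (7) is at least
$$\sum_{\ell=1}^L\big(|J^*_\ell|-N/4\big)_+^2\ \ge\ \frac{LN^2}{16}.$$
This contradicts (7) when $c$ is small. ∎

### 4.3 Direct Effect

The direct effect needs a different network, because its two arms are not symmetric. The construction and the proof appear in Appendix B.

**Proposition 4.5.** *Let $R\le\lambda^{5/3}/\log\lambda$ be a multiple of $4$, with $\lambda$ and $R/\lambda$ sufficiently large. For the direct effect and $q=2$, there is a network on at most $3R$ units that has $\lambda(\mathcal H)\lesssim\lambda$ and is $cV_0$-hard, where $c>0$ is absolute and*
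$$V_0=\sqrt{\frac{\lambda R}{\log(R/\lambda)}}.$$

### 4.4 Proofs of the Lower Bounds

Let $\Gamma$ have $n_0\le n-2$ units. Form $G_n$ from $L=\lfloor(n-2)/n_0\rfloor$ copies of $\Gamma$ and a path on the remaining units. For spill-over effects, each path unit has one neighbor as its seed. The copies contain at least $n/3$ units, and the conflict graph of the path has largest eigenvalue at most $5$.

For the standard estimator, hardness passes from many copies to any number of copies.

**Lemma 4.6.** *If $\Gamma$ is $V$-hard and $n\ge n_0+2$, then every design on $G_n$ with positive exposure probabilities has $\sup_{y\in\mathcal Y_q}\mathrm{Var}(\hat\tau_{\rm HT})\ge V/(600n)$.*

*Proof.* Take any such design on $\Gamma$ alone, and put $v=n_0\max_{y\in\mathcal Y_q}\mathrm{Var}(\hat\tau_{\rm HT})$. Run it independently on enough copies to obtain $n'\ge\lambda^4$ units. Copy $\ell$ contributes to $\mathrm{Var}(n'\hat\tau_{\rm HT})$ at most $vn_0$ if $q=\infty$. If $q=2$, rescaling shows that it contributes at most $v\sum_k\sum_{i\in\ell}y_i(e_k)^2$. In both cases $\mathrm{Var}(\hat\tau_{\rm HT})\le2v/n'$. The estimator is unbiased and ranked, so Chebyshev's inequality and hardness give $v>V/200$.

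Now take any design on $G_n$. Its marginal on each copy is a design on $\Gamma$. Choose worst-case outcomes on each copy, multiply them by an independent random sign for that copy, and put zeros on the path. The resulting outcomes lie in $\mathcal Y_q$. Averaging over the signs removes all covariances between copies. Some choice of signs therefore has
$$n^2\,\mathrm{Var}(\hat\tau_{\rm HT})\ge\frac{Ln_0V}{200}\ge\frac{nV}{600}.\qquad∎$$

We apply the constructions with $\lambda$ divided by an absolute constant, so that $\lambda(\mathcal H)\le\lambda$.

*Proof of Theorem 3.1.* Use $G_n$ with Proposition 4.4, or with Proposition 4.5 and $R\asymp\lambda^{5/3}/\log\lambda$. In the latter case $V_0\asymp\lambda^{4/3}/\log\lambda$. ∎

*Proof of the lower bound in Theorem 3.2.* If necessary, decrease the parameter of the construction until $3N\le n-2$. This can be done with $N\asymp\min\{n,\lambda^\gamma/\log\lambda\}$. Apply Proposition 4.4 and Lemma 4.6. ∎

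*Proof of the lower bounds in Theorem 3.3.* Apply Proposition 4.5 and Lemma 4.6 with $R\asymp\min\{n,\lambda^{5/3}/\log\lambda\}$ and $3R\le n-2$. The two cases give $V_0/n\asymp\psi$ and $V_0\asymp\lambda^{4/3}/\log\lambda$, respectively. If $\lambda\ge(n\log n)^{3/5}$, then $R\asymp n$. ∎

## 5 Designs for the Standard Estimator

### 5.1 Arbitrary Effects

The upper bound in Theorem 3.2 follows from the first-order condition familiar from log-optimal portfolios (Bell and Cover, 1980).

**Proposition 5.1.** *For every network and contrastive effect, some design has $\mathrm{Var}(\hat\tau_{\rm HT})\le4$ for all $y\in\mathcal Y_2$.*

*Proof.* Choose a design that maximizes $\sum_{i,k}\log p_{ik}$. All its exposure probabilities are positive. Differentiating toward the point mass at any assignment $z$ gives $\sum_{i,k}X_{ik}(z)/p_{ik}\le2n$. By Cauchy–Schwarz,
$$(n\hat\tau_{\rm HT})^2\le2n\sum_{i,k}y_i(e_k)^2\frac{X_{ik}}{p_{ik}},$$
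and the right side has expectation at most $4n^2$. ∎

### 5.2 Direct Effect

Let $A$ be the adjacency matrix of $\mathcal H$, and suppose $\lambda(\mathcal H)\le\lambda$. The Perron vectors of its components give a positive vector $w$ with $Aw\le\lambda w$. As in KPDH, order the units by decreasing $w$. The *parents* of a unit are its earlier neighbors.

Fix $V\ge\lambda\ge4$ and $0\le\rho\le\min\{1/2,\,V/\lambda^2\}$. Call a neighbor $h$ of $r$ a *guardian* of $r$ if $w_h>(V/\lambda)w_r$. Draw independent variables $\xi_i\sim\mathrm{Bernoulli}(1/V)$ and $\zeta_i\sim\mathrm{Bernoulli}(\rho)$, and set
$$Z_r=\xi_r\prod_{h\text{ parent of }r}(1-\xi_h)\prod_{h\text{ guardian of }r}(1-\zeta_h).\tag{8}$$
The first product is the conflict resolution rule of KPDH. The second lets a high-degree unit clear most of its neighborhood. This raises its probability of control exposure, and so lowers its weight.

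**Proposition 5.2.** *For the direct effect on any network with $\lambda(\mathcal H)\le\lambda$, the following hold uniformly over $\mathcal Y_2$.*

1. *Design (8) with $V=\lambda^{3/2}$ and $\rho=\lambda^{-1/2}$ has $\mathrm{Var}(\hat\tau_{\rm HT})\lesssim\lambda^{3/2}/n$.*
2. *Let $n/\lambda$ be sufficiently large and put $V=n\psi$. Treat nobody with probability $V/n$, and otherwise use design (8) with $\rho=0$. Then $\mathrm{Var}(\hat\tau_{\rm HT})\lesssim\psi$.*

The proof is in Appendix C. This completes Theorem 3.3.

## 6 Conclusion

The $\lambda(\mathcal H)/n$ guarantee of KPDH depends on their change of estimator, and no change of design can replace it. A weighting estimator that attains this rate on all networks must let the order of its weights depend on the realized experiment. Discarding accidental exposures is one way to do so.

The results have three limitations. First, our bounds match only for the standard Horvitz–Thompson estimator, and only in the stated ranges of $\lambda$. For smaller $\lambda$ we do not determine the optimal exponents, although for the direct effect the exponent lies between $4/3$ and $3/2$. Second, Theorems 3.2 and 3.3 concern variance and do not rule out faster convergence in probability. Third, the networks are worst-case constructions built from nested neighborhoods. It remains open how large the loss is on networks that arise in applications.

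## Appendix A: Existence of Linked Networks (Lemma 4.3)

We use the Chernoff bound $\Pr(X>2\mu)\le e^{-\mu/3}$, valid for a binomial variable $X$ with mean at most $\mu$.

Let $T$ be a set of at most $a$ members, of which $t_b$ lie in block $b$. Then $st_b/m\le1$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, a given end draws a member of $T$ with probability
$$\frac1B\sum_b\Big[1-\Big(1-\frac{t_b}m\Big)^s\Big]\in\Big[\frac{s|T|}{2N},\ \frac{s|T|}{N}\Big].$$
Given two sets of $a$ members, each link independently meets both with probability at least $(sa/2N)^2$. Property 2 therefore fails with probability at most
$$N^{2a}\exp\Big(-\frac{s^2a^2}{4N}\Big)\le N^{-2a}\le\frac14.$$

The number of ends that draw a given member is binomial with mean in $[s,2s]$. It is zero with probability at most $e^{-s}$, and exceeds $4s$ with probability at most $e^{-2s/3}$. The number of ends in a given block is binomial with mean $2m\ge2s$, and exceeds $4m$ with probability at most $e^{-2s/3}$.

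The hypothesis implies $s\ge16\log N$. So property 1 fails with probability at most $3Ne^{-2s/3}<1/4$, and some realization has both properties. ∎

## Appendix B: Lower Bound for the Direct Effect (Proposition 4.5)

### B.1 The Network

Put $\beta=\log(R/\lambda)$, so that $1\le\beta\le\log\lambda$ and $V_0^2=\lambda R/\beta$. Define
$$m=4\Big\lceil\frac{\lambda}{4\beta}\Big\rceil,\quad g=\Big\lceil\frac{\lambda^2}R\Big\rceil,\quad t=\Big\lceil\frac R{V_0}\Big\rceil,\quad a=\Big\lceil\frac{m\lambda}R\Big\rceil,\quad\pi=\frac{6\lambda}{V_0}.$$
Each quantity inside a ceiling is at least $1$, so rounding at most doubles it. The ratio $V_0/\lambda$ tends to infinity with $R/\lambda$, so $\pi<1$.

The network has $R$ *ground units*, $m$ members and $g$ hubs. Join each hub to every other unit. Join each member to each ground unit independently with probability $\pi$.

The parameters satisfy
$$\pi t\ge6\beta\ge3(1+\beta),\qquad \pi a\ \ge\ \frac{\pi m\lambda}R\ \ge\ \frac{6\lambda^{5/2}}{R^{3/2}\beta^{1/2}}\ \ge\ 6\log\lambda\ \ge\ 3\log R.$$
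Thus the probability that some $t$ ground units and some $a$ members span no edge is at most
$$\binom Rt\binom ma e^{-\pi ta}\le\exp\big(t\log R+a(1+\beta)-\pi ta\big)\le e^{-\pi ta/3}\le\frac1R.$$
Every expected degree in the random bipartite graph is at least $\pi m\ge3(R/\lambda)\log R$. By the Chernoff bound, some degree exceeds twice its mean with probability at most $2R^{1-R/\lambda}$. Fix a realization in which neither event occurs.

The operator norm of a bipartite graph is at most the geometric mean of the maximum degrees on its two sides. Here that is at most $2\pi\sqrt{mR}\lesssim\lambda$. The edges at hubs contribute at most $\sqrt{6gR}\lesssim\lambda$, and the loops contribute $1$. Hence $\lambda(\mathcal H)\lesssim\lambda$. The network has two further properties.

**Forcing.** If a hub receives $e_0$, nobody is treated, so every member receives $e_0$.

**Scarcity.** If at least $t$ ground units are treated, fewer than $a$ members receive $e_0$.

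### B.2 Hardness

Suppose a ranked procedure is $V$-accurate on $\mathcal Y_2$ with $V=cV_0$, on a network as in Definition 3 with $L$ copies. Then $L\ge\lambda^4/(9R)\ge\lambda^2$, while $V\le\lambda^{4/3}$. For fixed $c$ and large $R/\lambda$, we also have $m,g\le V$. Put $P=Lm$.

We apply Lemma 4.2 to two hub systems. The first is for $e_0$ and has one block of members per copy. Since $\sqrt{mg}\ge V_0\lambda/R$, the cap on its lower-ranked set $J^-$ satisfies $\omega\le8+672cR/\lambda$.

The second system is for $e_1$, and makes each ground unit its own block and its own hub. Write $U^-$ for its lower-ranked set. Its cap is $\omega'=8+672V$. For small $c$ and large $R/\lambda$,
$$a\omega\le m/16,\qquad t\omega'\le R/4.\tag{9}$$

Call a copy *regular* if at least $R/2$ of its ground units lie in $U^-$. Only $LR/4$ ground units lie outside $U^-$, so at least half of the copies are regular. Let $J^*$ be the part of $J^-$ in regular copies. It is nonrandom and $|J^*|\ge P/4$. A subscript $\ell$ denotes the part of a set in copy $\ell$.

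Apply Lemma 4.1 to the sets $U^-_\ell$, to the single set $J^*$, and to the sets $J^*_\ell$. With probability at least $1-2(0.18)-3(0.06)>0$, both caps hold and
$$\sum_\ell\big(W_1(U^-_\ell)-|U^-_\ell|\big)^2\le4VLR,\tag{10}$$
$$W_0(J^*)\ge P/4-2\sqrt{VP}\ge P/8,\tag{11}$$
$$\Big(\sum_\ell W_0(J^*_\ell)^2\Big)^{1/2}\le2\sqrt{VP}+\sqrt{mP}\le3\sqrt{VP}.\tag{12}$$

Work on this event. Call a regular copy *quiet* if fewer than $t$ of its ground units are treated. Only treated units receive $e_1$, so by (9) a quiet copy has $W_1(U^-_\ell)\le R/4$. It contributes at least $R^2/16$ to (10). There are therefore at most $64VL/R$ quiet copies.

By scarcity and (9), a regular copy that is not quiet has $W_0(J^*_\ell)\le m/16$. By (11), the quiet copies then carry at least $P/16$ of $W_0(J^*)$. Cauchy–Schwarz and (12) give
$$\frac P{16}\le\sqrt{\frac{64VL}R}\cdot3\sqrt{VP}=\frac{24VP}{\sqrt{mR}}\le\frac{24VP}{V_0}=24cP.$$
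This is impossible for $c<1/384$. ∎

## Appendix C: Analysis of the Direct-Effect Designs (Proposition 5.2)

### C.1 Preliminary Bounds

The inequality $Aw\le\lambda w$ gives three counting bounds:

- Each unit has at most $\lambda$ parents.
- Each unit has at most $\lambda^2/V$ guardians.
- Each unit $i$ is a guardian of all but at most $V$ units of $\widetilde N(i)$, since every exception $r$ has $w_r\ge\lambda w_i/V$.

Under (8) no two neighbors are both treated, so $X_{r1}=Z_r$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain
$$p_{r1}\ge\frac1V\Big(1-\frac1V\Big)^{\lambda}(1-\rho)^{\lambda^2/V}\ge\frac{e^{-4}}V.\tag{13}$$

**Lemma C.1.** *Suppose $|f(z)-f(z')|\le\sum_rv_r|z_r-z'_r|$ for all assignments $z,z'$, where $v\ge0$. Under design (8), $\mathrm{Var}f(Z)\le8\|v\|^2/V$.*

*Proof.* We use the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). For a function of independent Bernoulli variables with means $\theta_j$, it bounds the variance by $\sum_j\theta_j\mathrm E(D_jf)^2$. Here $D_jf$ is the change in $f$ when variable $j$ is switched from $0$ to $1$.

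Let $F\le A$ be a zero–one matrix with column sums at most $\kappa$. Separating means and variances gives
$$\sum_h\mathrm E\Big(\sum_rF_{hr}\xi_rv_r\Big)^2\le\frac{\|Fv\|^2}{V^2}+\frac{\kappa\|v\|^2}V\le\Big(\frac{\lambda^2}{V^2}+\frac\kappa V\Big)\|v\|^2.\tag{14}$$

Switching $\xi_h$ changes $f$ by at most $v_h+\sum_rF_{hr}\xi_rv_r$, where $F_{hr}$ indicates that $h$ is a parent of $r$. By (14) with $\kappa=\lambda\le V$, the variables $\xi_h$ contribute at most $6\|v\|^2/V$ in total.

Switching $\zeta_h$ changes $f$ by at most $\sum_rF_{hr}\xi_rv_r$, where $F_{hr}$ now indicates that $h$ is a guardian of $r$. By (14) with $\kappa=\lambda^2/V$, these variables contribute at most $2\rho\lambda^2\|v\|^2/V^2\le2\|v\|^2/V$. ∎

For $f=\sum_iu_iX_{i1}$ we may take $v=|u|$. Since $X_{i0}=\prod_{r\in\widetilde N(i)}(1-Z_r)$, for $f=\sum_iu_iX_{i0}$ we may take $v=A|u|$. Under (8), therefore,
$$\mathrm{Var}\sum_iu_iX_{i1}\le\frac{8\|u\|^2}V,\qquad\mathrm{Var}\sum_iu_iX_{i0}\le\frac{8\lambda^2\|u\|^2}V.\tag{15}$$

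In both parts of the proposition it suffices to show that, for each $k$ and every $y\in\mathbb R^n$,
$$\mathrm{Var}\sum_i y_i\frac{X_{ik}}{p_{ik}}\lesssim V\|y\|^2.\tag{16}$$

### C.2 Proof of Part 1

Here $\rho=V/\lambda^2=\lambda/V$. Unit $i$ receives $e_0$ if $\zeta_i=1$ and $\xi_r=0$ for the at most $V$ units $r\in\widetilde N(i)$ of which $i$ is not a guardian. So $p_{i0}\ge e^{-2}\lambda/V$. Together with (13) and (15), this proves (16). ∎

### C.3 Proof of Part 2

Put $\beta=\log(n/\lambda)$ and $x=V/n\le1/2$. Then $V^2=\lambda n/\beta$ and $\log(V/\lambda)=(\beta-\log\beta)/2\ge\beta/4$.

Let $Z^\circ$ follow (8) with $\rho=0$, and let $Z$ follow the mixture. The probabilities $p_{ik}$ now refer to the mixture. For any $f$,
$$\mathrm{Var}f(Z)=(1-x)\mathrm{Var}f(Z^\circ)+\frac x{1-x}\big(f(0)-\mathrm Ef(Z)\big)^2.\tag{17}$$

*The treated arm.* By (13), $p_{i1}\gtrsim1/V$. So by (15), the first term of (17) is $O(V\|y\|^2)$. The second is at most $2x(\sum_iy_i)^2\le2V\|y\|^2$.

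For the control arm, let $d_i=|\widetilde N(i)|$, so that $\sum_id_i^2=\|A\mathbf 1\|^2\le\lambda^2n$. Call $i$ *heavy* if $d_i>V\beta/8$, and *light* otherwise. We bound the two parts of the sum in (16) separately.

*Heavy units.* There are at most $64\lambda^2n/(V\beta)^2=64V^2/n$ of them, and each has $p_{i0}\ge x$. By Cauchy–Schwarz,
$$\mathrm E\Big(\sum_{i\text{ heavy}}y_i\frac{X_{i0}}{p_{i0}}\Big)^2\le\|y\|^2\sum_{i\text{ heavy}}\frac1{p_{i0}}\le64V\|y\|^2.$$

*Light units.* These satisfy
$$p_{i0}\ge(1-1/V)^{d_i}\ge e^{-2d_i/V}\ge e^{-\beta/4}\ge\lambda/V.$$
By (15), the first term of (17) is $O(V\|y\|^2)$. The second is at most
$$2x\Big(\sum_{i\text{ light}}y_i\big(p_{i0}^{-1}-1\big)\Big)^2\le2x\|y\|^2\sum_{i\text{ light}}p_{i0}^{-2}.$$
Units with $d_i\le V$ have $p_{i0}^{-2}\le e^4$. At most $\lambda^2n/V^2$ light units have $d_i>V$, and each of them has $p_{i0}^{-2}\le V^2/\lambda^2$. The last sum is thus at most $(e^4+1)n$, so this term is also $O(V\|y\|^2)$. This proves (16). ∎
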